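# A Short Proof of the Logarithmic Approximation for Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A unique game consists of a graph on $n$ vertices whose edges carry nonnegative weights and explicitly listed permutations of a label set $[k]$. The task is to label the vertices so as to minimize the weight of the edges whose permutation does not send the label of the first endpoint to that of the second. Gupta and Talwar (SODA 2006) showed that this minimum can be approximated within a factor $O(\log n)$ that does not depend on $k$. Their proof uses an exponentially large linear program, a tree embedding, and a charging argument over cycles.

We give a short proof of their theorem that needs none of these. A linear program of polynomial size provides a random partial labeling around each vertex. We repeatedly pick a random vertex, draw $\lceil \ln n\rceil$ of its partial labelings, and apply the first one to the vertices that all of them cover. A union bound and Hölder's inequality give a ratio of $6\lceil \ln n\rceil$ in expectation, for all $n\ge 2$ and all $k$. The algorithm can be derandomized with the same ratio.

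## 1 Introduction

Unique games have been central to the study of approximation since the work of Khot [10]. An instance is a graph $G=(V,E)$ with $n\ge 2$ vertices, together with a label set $[k]=\{1,\dots,k\}$. Every edge $e=(u,v)$ has a rational weight $w_e\ge 0$ and a permutation $\pi_e$ of $[k]$, given as a table. A labeling $f:V\to[k]$ *satisfies* $e$ if $f(v)=\pi_e(f(u))$, and *violates* it otherwise.

Khot conjectured that for every small $\varepsilon>0$ and large enough $k$, it is NP-hard to tell games in which a $1-\varepsilon$ fraction of the edges can be satisfied from games in which at most an $\varepsilon$ fraction can. A proof was announced in 2026 [14]. This paper concerns the algorithmic side of the subject, and does not depend on the conjecture.

**Our Results.** Write $\mathrm{cost}(f)$ for the total weight of the edges that $f$ violates. The MIN-UNIQGAME problem asks for a labeling of minimum cost, and we call this minimum $\mathrm{OPT}$. We give a new proof of the main theorem of Gupta and Talwar [8], in the following explicit form.

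**Theorem 1.1.** *Given a unique game with $n\ge2$ vertices, nonnegative weights and any number $k$ of labels, one can sample, in expected polynomial time, a labeling $f$ with*
$$\mathbf E[\mathrm{cost}(f)]\le 6\lceil \ln n\rceil\cdot \mathrm{OPT}.$$
*A labeling of cost at most $6\lceil\ln n\rceil\cdot\mathrm{OPT}$ can also be found in deterministic polynomial time.*

The algorithm of [8] is randomized, so the first assertion already recovers their theorem. Its proof occupies Sections 2, 3.1 and 3.2. Beyond elementary probability, it uses only Hölder's inequality and the fact that an explicitly given linear program can be solved in polynomial time.

Several other algorithms are known. When the optimum violates an $\varepsilon$ fraction of the edges, semidefinite programming finds labelings that violate a fraction $O(\sqrt{\varepsilon\log n})$ [17, 8], $O(\sqrt{\varepsilon\log k})$ [4], or $O(\varepsilon\sqrt{\log n\log k})$ [5]. The first two bounds are not proportional to $\varepsilon$, and the third gives a ratio of $O(\log n)$ only when $k\le n^{O(1)}$.

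Steurer and Vishnoi [16], and Alev and Lau [1], gave simple routes to the $O(\log n)$ ratio when every permutation is a cyclic shift. Their arguments use the symmetry of such constraints. For general permutations, Alev and Lau return to the propagation lemma of [8]. To our knowledge, the original proof has remained the only one that covers all permutations and all $k$.

**Our Techniques.** Our LP records, for each *root* vertex $r$ and each label $a$, the distribution of every vertex's label conditioned on $r$ receiving $a$. Sampling $a$ and keeping the labels whose conditional probability exceeds a random threshold above $1/2$ gives a partial labeling, which we call a *proposal*. A proposal always labels its root, and it damages an edge with probability at most twice the LP length of that edge.

The difficulty is to combine proposals from $n$ roots without paying for the damage $n$ times. We do this by intersecting the domains of $p$ independent proposals from the same root. If one proposal reaches an edge with probability $q$, then all $p$ reach it with probability $q^p$, while the bound on the damage is multiplied by $pq^{p-1}$. For $p\approx\ln n$, the sums of $q^p$ and of $q^{p-1}$ over all roots agree up to a constant factor. The total loss is therefore $O(p)$.

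The individual ingredients have precedents.

- The LP is a partial lift in the style of Sherali and Adams [15]. Rounding a unique game from the sampled label of a root appears in [17, 2], and rounding by conditioning in [3].
- The closest relative of our proposals is the SDP rounding for expanders of Makarychev and Makarychev [12], whose Lemmas 2.7 and 2.9 are analogues of our Lemma 3.1. Yoshida [18] also obtains partial labelings by keeping labels that hold more than half the mass.
- Repeating random partial assignments, and examining the first round that reaches an edge, is the method of Kleinberg and Tardos [11]. It was applied to unique games in [5].
- Suppressing unlikely elements by intersecting independent samples is familiar from locality-sensitive hashing [9], orthogonal separators [5] and dependent random choice [7]. Our use of $p$-th powers was suggested by Matoušek's extrapolation argument [13].

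Our contribution is to combine these so that the logarithm comes from Hölder's inequality alone, with no metric embedding or decomposition theorem.

## 2 Linear Programming Relaxation

We first describe the intended values of the variables. Given a labeling $f$, vertices $r,u$, labels $a,l$ and an edge $e$, let

- $x(r,a)$ be the indicator that $f(r)=a$;
- $y(r,a,u,l)$ be the indicator that $f(r)=a$ and $f(u)=l$;
- $d(e)$ be the indicator that $e$ is violated;
- $d(r,a,e)$ be the indicator that $f(r)=a$ and $e$ is violated.

The relaxation in Figure 2.1 lets all these variables take nonnegative real values.

$$
\begin{aligned}
\text{minimize}\quad & \sum_{e\in E} w_e\,d(e) && && \text{(LP)}\\
\text{subject to}\quad & \sum_a x(r,a)=1 && \forall r && (2.1)\\
& \sum_l y(r,a,u,l)=x(r,a) && \forall r,a,u && (2.2)\\
& y(r,a,r,a)=x(r,a) && \forall r,a && (2.3)\\
& \big|y(r,a,u,l)-y(r,a,v,\pi_e(l))\big|\le d(r,a,e) && \forall r,a,l,\ e=(u,v) && (2.4)\\
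& \sum_a d(r,a,e)=d(e) && \forall r,e && (2.5)\\
& x,y,d\ge 0.
\end{aligned}
$$

*Figure 2.1: The rooted relaxation.*

**Lemma 2.1.** *The program (LP) can be solved in polynomial time, and its optimal value $Z^*$ is at most $\mathrm{OPT}$.*

*Proof.* Each constraint (2.4) is a pair of linear inequalities, so (LP) is a linear program of polynomial size.

The indicators of any labeling $f$ have objective value $\mathrm{cost}(f)$, and they plainly satisfy (2.1)–(2.3) and (2.5). In (2.4), the left side is $0$ if $f(r)\ne a$. It is also $0$ if $e$ is satisfied, because then $f(u)=l$ exactly when $f(v)=\pi_e(l)$. In the remaining case the right side is $1$. ∎

## 3 Rounding the Linear Program

Fix an optimal solution of (LP). We will construct a random labeling that violates each edge $e$ with probability at most $6\lceil\ln n\rceil\, d(e)$. We first obtain a partial labeling from a single root, and then combine the roots.

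A partial labeling $g$ *touches* an edge $e=(u,v)$ if it labels at least one endpoint. It *satisfies* $e$ if it labels both endpoints and $g(v)=\pi_e(g(u))$. It *breaks* $e$ if it touches $e$ without satisfying it.

### 3.1 Threshold Rounding: A Single Root

A *proposal from $r$* is the following random partial labeling $g$. Choose a label $a$ with probability $x(r,a)$, and independently choose $t$ uniformly from $[\tfrac12,1)$. For each vertex $u$, set
$$g(u)=l\qquad\text{if}\qquad y(r,a,u,l)>t\cdot x(r,a),$$
and leave $u$ unlabeled if there is no such $l$.

Since $t\ge\frac12$, constraint (2.2) allows at most one such $l$. Since $t<1$, constraint (2.3) ensures that **a proposal from $r$ always labels $r$**.

**Lemma 3.1.** *For every root $r$ and every edge $e$, a proposal from $r$ breaks $e$ with probability at most $2d(e)$.*

*Proof.* Let $e=(u,v)$ and condition on the chosen label $a$, so that $x(r,a)>0$. Put
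$$\alpha_l=\frac{y(r,a,u,l)}{x(r,a)},\qquad \beta_l=\frac{y(r,a,v,\pi_e(l))}{x(r,a)},$$
and fix a label $l$ that maximizes $\max(\alpha_l,\beta_l)$.

If $t\ge\max(\alpha_l,\beta_l)$, then neither endpoint is labeled. If $t<\min(\alpha_l,\beta_l)$, then $g(u)=l$ and $g(v)=\pi_e(l)$, so $e$ is satisfied. Hence $e$ can be broken only when $t$ lies between $\alpha_l$ and $\beta_l$. As $t$ has density $2$, constraint (2.4) bounds the probability of this by
$$2|\alpha_l-\beta_l|\le \frac{2\,d(r,a,e)}{x(r,a)}.$$
Now multiply by $x(r,a)$, sum over the labels $a$ that can be chosen, and apply (2.5). ∎

### 3.2 Threshold Rounding: Combining the Roots

**The Algorithm.** Let $p=\lceil\ln n\rceil$. Start with $f$ undefined everywhere, and repeat the following *round* until $f$ is defined on all of $V$.

1. Choose a root $r\in V$ uniformly at random.
2. Draw $p$ independent proposals $g_1,\dots,g_p$ from $r$.
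3. For each vertex $u$ that is labeled by all $p$ proposals, set $f(u)=g_1(u)$, unless $f(u)$ is already defined.

Each proposal makes its own choice of $a$ and $t$. Step 3 does not require the proposals to agree on the label of $u$.

**Lemma 3.2.** *The labeling $f$ violates each edge $e$ with probability at most $6p\,d(e)$.*

*Proof.* Let $e=(u,v)$. Call a round *decisive* for $e$ if all $p$ of its proposals touch $e$. Call it *bad* for $e$ if it is decisive and at least one proposal breaks $e$. Both events depend only on the random choices made in that round.

A round that assigns $f(u)$ or $f(v)$ is decisive, so both values are undefined when the first decisive round begins. If that round is not bad, then all its proposals satisfy $e$. In that case $u$ and $v$ both take their labels from $g_1$, and $f$ satisfies $e$. Thus $e$ is violated only if its first decisive round is bad. The choices in different rounds are independent and identically distributed, so
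$$\Pr[f\text{ violates }e]\le\sum_{j\ge0}\big(1-\Pr[\text{decisive}]\big)^j\Pr[\text{bad}]=\frac{\Pr[\text{bad}]}{\Pr[\text{decisive}]}.$$

Let $q_r$ be the probability that one proposal from $r$ touches $e$, and let $S=\sum_r q_r^{\,p}$. Since $q_u=1$, we have $S\ge1$. In a bad round, some proposal breaks $e$ and the other $p-1$ touch it. Independence, Lemma 3.1 and a union bound therefore give
$$\Pr[\text{decisive}]=\frac Sn,\qquad \Pr[\text{bad}]\le\frac1n\sum_r p\cdot 2d(e)\cdot q_r^{\,p-1},$$
where $q_r^0=1$. By Hölder's inequality, $S\ge1$ and $n^{1/p}\le\exp(1)<3$,
$$\sum_r q_r^{\,p-1}\le n^{1/p}\,S^{1-1/p}\le 3S.$$
Hence
$$\Pr[\text{bad}]\le 6p\,d(e)\cdot\Pr[\text{decisive}],\tag{3.1}$$
which proves the lemma. ∎

*Proof of Theorem 1.1, first assertion.* By Lemmas 3.2 and 2.1,
$$\mathbf E[\mathrm{cost}(f)]\le 6p\sum_e w_e\,d(e)=6p\,Z^*\le 6\lceil\ln n\rceil\cdot\mathrm{OPT}.$$
After each round, $f$ is defined at the root of that round. The algorithm therefore stops by the time every vertex has been a root, which takes $O(n\log n)$ rounds in expectation.

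For fixed $r$ and $a$, raising $t$ only removes vertices from the proposal. So each root has at most $nk$ distinct proposals, and these can be listed, with their rational probabilities, in polynomial time. Each round samples from one such list. ∎

### 3.3 Derandomizing the Algorithm

The second assertion follows from (3.1) by the method of conditional expectations.

*Proof of Theorem 1.1, second assertion.* Before a round, let $U\neq\emptyset$ be the set of vertices where $f$ is undefined, and let $F$ be the set of edges that have not yet had a decisive round. Every edge of $F$ has both endpoints in $U$. For a choice $(r,g_1,\dots,g_p)$ of the next round, define
$$\Phi=\sum_{e\in F}w_e\Big(\mathbf 1[\text{bad for }e]-6p\,d(e)\,\mathbf 1[\text{decisive for }e]\Big).$$

Suppose that $r$ is drawn uniformly from $U$ rather than $V$. The proof of (3.1) needs only that there are at most $n$ possible roots and that an endpoint of $e$ is among them. So (3.1) still holds for every $e\in F$, and $\mathbf E[\Phi]\le0$.

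Fix $r,g_1,\dots,g_p$ in this order, each time taking an option that minimizes the conditional expectation of $\Phi$. There are at most $nk$ options at each step. Given $r$ and the proposals fixed so far, the probability that all proposals touch $e$ is a product of $p$ known numbers. So is the probability that all of them satisfy $e$, and the probability of a bad round is the difference of the two. We thus find, in polynomial time, a round with $r\in U$ and $\Phi\le0$, and we execute it.

Each such round removes its root from $U$, so there are at most $n$ rounds. Every edge leaves $F$ exactly once, in its first decisive round, and it is violated only if that round is bad for it. Adding the inequalities $\Phi\le0$ over all rounds gives
$$\mathrm{cost}(f)\le 6p\sum_e w_e\,d(e)\le 6\lceil\ln n\rceil\cdot\mathrm{OPT}.\qquad∎$$

## 4 A Brief Comparison with Gupta and Talwar's Construction

The proof in [8] has four stages. The table lists them along with what takes their place here.

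| Stage | In [8] | In this paper |
|---|---|---|
| Solving the LP | Exponentially many cycle constraints, with a separation oracle that reduces conflict paths to simple cycles | An explicit LP of polynomial size |
| Source of the logarithm | The tree embedding theorem of Fakcharoenphol, Rao and Talwar [6] | Hölder's inequality with exponent $\lceil\ln n\rceil$ |
| Choosing labels | Propagation along the tree, using a minimum-cost transportation on each tree edge | Random thresholds |
| Bounding violations | A cycle argument for subtrees of $G$, then an analysis of three classes of labels when the tree has edges outside $G$ | Lemma 3.1 and a union bound |

Our LP has more variables than theirs, and our guarantee is proved against its value. We make no claim about the relative strength of the two relaxations.

### 4.1 Conclusions and Future Directions

We have proved the $O(\log n)$ approximation for MIN-UNIQGAME using two short rounding lemmas. The second lemma uses only two facts about proposals: each labels its own root, and each breaks an edge $e$ with probability $O(d(e))$. It would be interesting to know which other minimization problems have relaxations that supply such partial solutions. It would also be useful to compute good proposals without a general LP solver, since the rounding itself is inexpensive.
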